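# Approximating maximality in an imprecise Plackett–Luce model: sharp bounds for interval-valued strengths

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the strengths of a Plackett–Luce model are only known to lie in a set, a natural cautious prediction is the set of maximal (undominated) rankings. Adam, Van Camp, Destercke and Quost enclose it between the E-admissible rankings and the linear extensions of a partial order. We determine the worst-case error of both approximations for $n$ labels whose strengths are given by coherent probability intervals. The largest possible ratio of maximal to E-admissible rankings is $\sqrt{n!}$, up to a factor $2^{O(n)}$. The best outer approximation by a partial order can be too large by a factor $n!/2^{O(n)}$. We then give a one-pass test that keeps every maximal ranking and reduces this factor to $(O(\log n))^n=(n!)^{o(1)}$. Finally, we show that exact maximality is coNP-hard to check for such intervals.

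## 1. Introduction

The Plackett–Luce model [8, 10] describes a random ranking of $n$ labels through one positive strength per label. With little data, it is reasonable to retain a whole set $\Theta$ of strength vectors. This gives the imprecise Plackett–Luce (IPL) model of Adam, Van Camp, Destercke and Quost [1]. Interval-valued strengths are a convenient special case, and can be obtained for instance by robust Bayesian estimation [2].

Three set-valued predictions appear in [1]: the E-admissible rankings $\mathcal E_\Theta$, the maximal rankings $\mathcal M_\Theta$, and the rankings $\mathcal P_\Theta$ that respect all certain pairwise comparisons. They satisfy
$$\mathcal E_\Theta\subseteq\mathcal M_\Theta\subseteq\mathcal P_\Theta .$$
For coherent probability intervals [4], that paper gives polynomial membership tests for the first and last sets. It also gives two examples, with three labels and $\Theta$ a segment, in which the inclusions are strict. It does not say how large the gaps can be, nor whether an efficient method could close them.

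Related work does not, to our knowledge, settle these questions. General algorithms for maximality [9, 13] work from an explicit list of decisions, which here has length $n!$. Carranza Alarcón and Nguyen [3] reduce the number of comparisons in a different model, multi-label ranking under rank loss, but their exact method is not polynomial. In scheduling with interval data, the size of a set of permutations covering all scenarios has been used to measure uncertainty [12]. There the parameters vary independently, whereas the gaps studied here arise because the strengths have a fixed sum.

We answer both questions for coherent probability intervals:

| Approximation | Ratio | Worst case |
|---|---|---|
| E-admissibility | $\lvert\mathcal M_\Theta\rvert/\lvert\mathcal E_\Theta\rvert$ | $\sqrt{n!}\cdot 2^{\pm O(n)}$ |
| Best partial order | $\lvert\mathcal P_\Theta\rvert/\lvert\mathcal M_\Theta\rvert$ | $n!\cdot 2^{-O(n)}$ |
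| New outer test $\mathcal Q_\Theta$ | $\lvert\mathcal Q_\Theta\rvert/\lvert\mathcal M_\Theta\rvert$ | at most $(O(\log n))^n$ |

Moreover, no polynomial test is exact unless P = NP. Section 2 recalls the model, Section 3 states the results and gives the extremal examples, and Appendix A contains the proofs.

## 2. The imprecise Plackett–Luce model

Let $n\ge2$. We list a ranking $\tau=(\tau_1,\dots,\tau_n)$ of the labels $1,\dots,n$ **from least to most preferred**, which reverses the convention of [1]. For $v\in\mathbb R_{>0}^n$, put
$$T_k^\tau(v)=v_{\tau_1}+\dots+v_{\tau_k},\qquad P_v(\tau)=\prod_{k=1}^n\frac{v_{\tau_k}}{T_k^\tau(v)}.$$
The product of the numerators does not depend on $\tau$, and $\ln x\ge1-1/x$. Hence
$$\ln\frac{P_v(\sigma)}{P_v(\tau)}=\sum_k\ln\frac{T_k^\tau(v)}{T_k^\sigma(v)}\ \ge\ \sum_k\frac{T_k^\tau(v)-T_k^\sigma(v)}{T_k^\tau(v)}.\tag{1}$$
We say that $\tau$ *sorts* $v$ if $v_{\tau_1}\le\dots\le v_{\tau_n}$. Such rankings minimise every $T_k$, and they are exactly the modes of $P_v$.

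### 2.1. Cautious predictions

Let $\Theta$ be a non-empty compact set of strength vectors. A ranking $\sigma$ *dominates* $\tau$ if $P_v(\sigma)>P_v(\tau)$ for all $v\in\Theta$. Following [1]:

- $\mathcal E_\Theta$ contains the rankings that sort some $v\in\Theta$;
- $\mathcal M_\Theta$ contains the undominated rankings;
- $\mathcal P_\Theta$ contains the rankings that prefer $i$ to $j$ whenever $v_i>v_j$ throughout $\Theta$.

We use the inclusions $\mathcal E_\Theta\subseteq\mathcal M_\Theta\subseteq\mathcal P_\Theta$ from [1], and often omit the subscript. Dominance is a strict partial order on a finite set. A dominated ranking is therefore dominated by a maximal one, and hence by a member of $\mathcal P$.

### 2.2. Interval-valued strengths

Given bounds $0<l_i\le u_i$, call $\prod_i[l_i,u_i]$ the *box*, and let $\Theta$ consist of its points with coordinate sum $S$. Since $P_v$ is invariant under scaling, dividing by $S$ gives the probability intervals of [1]. Put
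$$B^-=S-\sum_i l_i,\qquad B^+=\sum_i u_i-S,\qquad B=\min\{B^-,B^+\}.$$
The intervals are *coherent* if every bound is attained in $\Theta$. By [4], this is equivalent to
$$u_i-l_i\le B\quad\text{for all }i.\tag{2}$$
We then call $\Theta$ an *interval model*. If $B=0$, it is a single point and all our predictions are taken equal to its set of modes. We assume $B>0$ from now on.

By (2), for $i\ne j$ some point of $\Theta$ has $v_i=l_i$ and $v_j=u_j$. Thus $\tau\in\mathcal P$ if and only if $l_{\tau_j}\le u_{\tau_k}$ for all $j<k$. Equivalently, *$\tau$ sorts a point of the box*, for instance $y_{\tau_k}=\max_{j\le k}l_{\tau_j}$.

Define a reference corner by $z=l$ if $B^-\le B^+$, and $z=u$ otherwise. Then
$$\Theta=\{v\text{ in the box}:\|v-z\|_1=B\},\tag{3}$$
and (2) gives
$$z_{\tau_j}\le z_{\tau_k}+B\qquad\text{for }\tau\in\mathcal P\text{ and }j<k.\tag{4}$$

Below, $C$ denotes an absolute constant that may change between occurrences, and $\log$ is in base 2.

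## 3. Approximating maximality with IPL

### 3.1. Inner approximation in the general case

Convexity of $\Theta$ alone gives almost no guarantee. The next example adapts the familiar fact that two opposed objectives make every solution Pareto optimal (see [5] for background).

**Example 1.** At $\mathbf 1=(1,\dots,1)$, the derivative of $\ln P_v(\tau)$ with respect to $v_{\tau_p}$ is $1-\sum_{k=p}^n1/k$. The $n!$ gradients are therefore distinct, and each has coordinate sum zero. Choose a zero-sum vector $x$ orthogonal to none of their differences. For small $\varepsilon>0$, the points $\mathbf 1\pm\varepsilon x$ compare every two rankings strictly and in opposite ways.

This property survives a small perturbation of the two points that preserves their sums. We may thus assume that they have no tied coordinates, and that the segment $\Theta$ joining them meets the hyperplanes $v_i=v_j$ one at a time. Then $|\mathcal M|=n!$, while $|\mathcal E|\le\binom n2+1$. ♦

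### 3.2. Inner approximation in the interval-valued case

For intervals, the exponent of $n!$ falls to exactly one half.

**Proposition 1.**

(a) *Every interval model satisfies $|\mathcal M|\le C^n\sqrt{n!}\,|\mathcal E|$.*

(b) *For every $n\ge4$, some interval model satisfies $|\mathcal E|\le C^n$ and $|\mathcal M|\ge C^{-n}\sqrt{n!}$.*

(c) *An interval model with $l_i/S\ge2^{-b}$ for all $i$ satisfies $|\mathcal M|\le(Cb)^n|\mathcal E|$.*

Part (c) shows that the worst case requires strengths of very different magnitudes, as in the example behind part (b).

**Example 2.** Let $s=\lfloor\sqrt n\rfloor\ge2$ and $R=2n^4$. Form $s$ blocks of $s$ labels, and give label $i$ of block $g$ the interval
$$[R^g+i,\ R^g+i+s],\qquad 1\le g,i\le s.$$
Any remaining labels get the precise strengths $R^{s+1}+1,R^{s+1}+2,\dots$. Choose $S$ so that $B^-=(s^2+1)/2$. Then $s\le B^-\le s^3-B^-=B^+$, so the model is coherent.

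The free mass $B^-$ suffices to realise any order of one block. An E-admissible ranking has to share it among all blocks. A maximal ranking may spend it afresh against each competitor, on the lowest block where the two differ. Appendix A.2 shows that $|\mathcal M|=(s!)^s$ and $|\mathcal E|\le(8e)^n$. ♦

### 3.3. Outer approximation in the interval-valued case

No partial order improves on $\mathcal P$. Indeed, if all maximal rankings prefer $i$ to $j$, then so do all E-admissible ones, and hence $v_i>v_j$ throughout $\Theta$. The following bound therefore applies to every outer approximation by a partial order.

**Proposition 2.** *The interval model with $l_i=n^2+i$, $u_i=l_i+n$ and $S=\sum_i l_i+n$ satisfies $|\mathcal P|=n!$ and $|\mathcal M|\le C^n$.*

To do better, we apply the adjacent-interchange argument of scheduling theory [11] to many pairs at once. For a ranking $\tau$ and a position $k<n$, put
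$$Z_k=T_k^\tau(z),\qquad d_k=\max\{z_{\tau_k}-z_{\tau_{k+1}},0\}.$$
Group these positions into *windows*
$$W_0=\{k:Z_k<2B\},\qquad W_j=\{k:2^jB\le Z_k<2^{j+1}B\}\quad(j\ge1),$$
and define
$$\mathcal Q_\Theta=\Big\{\tau\in\mathcal P_\Theta:\ \sum_{k\in W_j}d_k\le8B\ \text{ for every }j\Big\}.\tag{5}$$
Membership is checked in one pass over $\tau$. It suffices to maintain $Z_k$, the sum of the $d_k$ in the current window, and the largest lower bound seen so far.

**Proposition 3.** *Every interval model satisfies $\mathcal M\subseteq\mathcal Q\subseteq\mathcal P$ and $|\mathcal Q|\le(C\log n)^n|\mathcal M|$.*

### 3.4. Checking maximality

For intervals, E-admissibility can be checked in quadratic time [1, Proposition 1]. No polynomial analogue exists for maximality unless P = NP.

**Proposition 4.** *For interval models with rational bounds written in binary, it is coNP-hard to decide whether a given ranking is maximal. It is also coNP-hard to decide whether $\mathcal M=\mathcal P$.*

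The proof encodes Subset Sum through two opposed scenarios, a standard device in robust optimisation [7]. The work lies in making two such scenarios arise from intervals alone, while excluding all unintended competitors.

## 4. Conclusions and perspectives

For coherent probability intervals, the inner and outer approximations of [1] have worst-case ratios $(n!)^{1/2+o(1)}$ and $(n!)^{1-o(1)}$. A one-pass test achieves $(n!)^{o(1)}$, and exactness is coNP-hard.

These bounds are asymptotic and we have not optimised their constants, so they do not predict the gain on datasets with few labels. We leave open whether a polynomial outer test can achieve a ratio $2^{O(n)}$. We also leave open whether maximality remains hard when the bounds are written in unary.

## Appendix A. Proofs

### A.1. Preliminary results

The number of vectors in $\mathbb Z^m$ with $\ell_1$-norm at most $D$ is at most
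$$2^m\binom{m+\lfloor D\rfloor}{m}\le\big(2e(1+D/m)\big)^m.\tag{6}$$
The *drop* of a sequence $r\in\{1,\dots,n\}^m$ is $\sum_k\max\{r_k-r_{k+1},0\}$. If the drop is at most $D$, the vector $(r_1,r_2-r_1,\dots,r_m-r_{m-1})$ has norm at most $n+2D$. The number of such sequences is therefore at most
$$\big(2e(1+(n+2D)/m)\big)^m.\tag{7}$$

We also use a *recovery principle*. Suppose that the labels are coloured, and that $\tau$ and $\pi$ order each colour class in the same way. Then $\tau$ is determined by $\pi$, the colouring, and the sequence of colours read along $\tau$.

The lemmas below concern an arbitrary interval model.

**Lemma 1.** $\mathcal M\subseteq\mathcal Q$.

*Proof.* Suppose that $\tau\in\mathcal P$ violates (5) in $W_j$. Since $d_k\le z_{\tau_k}$, we have $8B<\sum_{k\in W_j}d_k<2^{j+1}B$. So $X=2^jB\ge8B$.

Choose a set $K\subseteq W_j$ of positions of equal parity, all with $d_k>0$, such that $\sum_{k\in K}d_k>4B$. Obtain $\sigma$ from $\tau$ by exchanging positions $k$ and $k+1$ for every $k\in K$. These exchanges are disjoint and only alter the sums $T_k$ with $k\in K$.

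Let $v\in\Theta$ and $k\in K$. By (3), $X-B\le T_k^\tau(v)\le2X+B$. Moreover,
$$T_k^\tau(v)-T_k^\sigma(v)\ge d_k-|v_{\tau_k}-z_{\tau_k}|-|v_{\tau_{k+1}}-z_{\tau_{k+1}}|.$$
The subtracted terms total at most $B$ over $K$. By (1),
$$\ln\frac{P_v(\sigma)}{P_v(\tau)}\ge\frac{4B}{2X+B}-\frac{B}{X-B}>0 .$$
So $\sigma$ dominates $\tau$. ∎

Next, fix a partition of $[0,\infty)$ into intervals $[x,x')$, called *cells*. A *level* is the left endpoint of a cell containing some $z_i$, so there are at most $n$ levels. A position $k$ of $\tau$ *crosses* the level $x$ if $z_{\tau_{k+1}}<x\le z_{\tau_k}$, and each such pair $(k,x)$ is a *crossing*. Let $\mathcal N$ be the set of rankings in $\mathcal P$ without crossings.

**Lemma 2.** *For $K\ge1$, at most $(8eK)^n|\mathcal N|$ rankings in $\mathcal P$ have at most $Kn$ crossings. Every ranking in $\mathcal N$ sorts a point $y$ of the box with each $y_i$ in the closure of the cell of $z_i$.*

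*Proof.* Let $r(i)$ be the number of levels that are at most $z_i$. The number of crossings of $\tau$ equals the drop of $(r(\tau_k))_k$.

Let $\tau\in\mathcal P$ sort a point $y^0$ of the box, and let $y_i$ be the projection of $y_i^0$ on the closed cell of $z_i$. It lies between $y_i^0$ and $z_i$, so $y$ is in the box. Order the labels by increasing $r$, breaking ties as in $\tau$. Projection is monotone, so the resulting ranking $\pi$ sorts $y$ and belongs to $\mathcal N$. If $\tau\in\mathcal N$, then $\pi=\tau$, which proves the second claim.

The first claim follows from (7) and the recovery principle with the fixed colouring $r$. ∎

**Lemma 3.** *At most $C^n|\mathcal E|$ rankings sort some point $y$ of the box with $\|y-z\|_1\le B$.*

*Proof.* Let $\tau$ sort such a point, and put $D=B-\|y-z\|_1$ and $h=B/n$. Coordinate $i$ can move away from $z_i$ by $u_i-l_i-|y_i-z_i|$. The widths sum to $B^-+B^+\ge2B$, so these allowances total at least $B+D$. After rounding each down to a multiple of $h$, they still total at least $D$.

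Use up the rounded allowances one at a time, stopping when the total movement is $D$. By (3), the resulting point $v$ lies in $\Theta$. All moves have the same direction. With at most one exception, label $i$ has moved by $k_ih$ for an integer $k_i\ge0$, and these integers sum to at most $n$. Colour label $i$ with $k_i$, and the exception with $-1$.

Let $\pi\in\mathcal E$ sort $v$, breaking ties as in $\tau$. It agrees with $\tau$ on each colour class. The colouring and the colour sequence along $\tau$ are integer vectors of norm at most $n+1$. We conclude by (6) and the recovery principle. ∎

### A.2. Proof of Proposition 1

**Part (a).** Use cells of equal length $B/n$. By Lemma 2, every ranking in $\mathcal N$ sorts a point of the box within $\ell_1$-distance $B$ of $z$. Lemma 3 gives $|\mathcal N|\le C^n|\mathcal E|$.

We now bound the crossings of $\tau\in\mathcal Q$. Position $k$ crosses at most $1+nd_k/B$ levels. By (5),
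$$\text{positions lying in }w\text{ windows have at most }n+8nw\text{ crossings in total.}\tag{8}$$
Put $m_k=\max_{j\le k}z_{\tau_j}$, and distinguish three kinds of positions.

1. *Positions with $m_k\le2B$.* Here $Z_k\le2nB$, so these positions lie in at most $2+\log n$ windows.

2. *Positions with $m_k>2B$ and $Z_k\ge4\sqrt n\,m_k$.* Let $k\in W_j$ and $X=2^jB$. Then $j\ge3$ and $m_k<X/(2\sqrt n)$. The sequence $0,Z_1,\dots,Z_k$ climbs to at least $X$ in steps of size at most $m_k$. It therefore has at least $\lfloor\sqrt n\rfloor$ terms in $[X/2,X)$, so $|W_{j-1}|\ge\sqrt n/2$. This can hold for at most $2\sqrt n$ values of $j$.

3. *Positions with $m_k>2B$ and $Z_k<4\sqrt n\,m_k$.* Suppose that $k$ is the $t$-th position of $\tau$ to cross a level $x$. By (4), $x>z_{\tau_{k+1}}\ge m_k-B>m_k/2$. Each of these $t$ positions contributes at least $x$ to $Z_k$, so $Z_k>tm_k/2$ and $t<8\sqrt n$. Summing over levels, positions of this kind have at most $8n^{3/2}$ crossings.

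Applying (8) to the first two kinds, we find that $\tau$ has $O(n^{3/2})$ crossings. Lemmas 1 and 2 give
$$|\mathcal M|\le|\mathcal Q|\le(C\sqrt n)^n|\mathcal E|.$$
The claim follows since $n^n\le e^nn!$.

**Part (b).** Consider Example 2. Intervals of different blocks are disjoint, and all intervals of block $g$ contain $[R^g+s,R^g+s+1]$. So $\mathcal P$ consists of the $(s!)^s$ rankings obtained by permuting within blocks.

Let $\tau\ne\sigma$ belong to $\mathcal P$, and let $g$ be the lowest block on which they differ. Give the $k$-th label of this block, in the order of $\tau$, the strength $R^g+s+k/s$. Leave all other labels at their lower bounds. The added mass is
$$\sum_{k=1}^s(s+k/s)-\sum_{i=1}^s i=\frac{s^2+1}2,$$
so this point $v$ lies in $\Theta$.

Consider the terms $(T_k^\sigma(v)-T_k^\tau(v))/T_k^\sigma(v)$.

- They vanish in lower blocks and at the positions of the precise labels.
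- In block $g$ they are non-negative, and the term at the first disagreement is at least $1/(2snR^g)$.
- In higher blocks each has absolute value at most $s^2/R^{g+1}$.

By (1),
$$\ln\frac{P_v(\tau)}{P_v(\sigma)}\ge\frac1{2snR^g}-\frac{n^2}{R^{g+1}}>0.$$
No member of $\mathcal P$ dominates another, so $\mathcal M=\mathcal P$. Since $s\ge\sqrt n/2$ and $n\ge s^2\ge n-2\sqrt n$,
$$|\mathcal M|\ge(s/e)^{s^2}\ge(2e)^{-n}n^{n/2-\sqrt n}\ge C^{-n}\sqrt{n!}.$$

Now number the labels by increasing lower bound, and let $\tau$ sort some $v\in\Theta$. Then $l_{\tau_k}-l_{\tau_{k+1}}\le v_{\tau_{k+1}}-l_{\tau_{k+1}}$, and the non-negative right-hand sides total at most $B\le n$. The sequence $\tau$ can only decrease within a block, where differences of lower bounds equal differences of label numbers. Its drop is thus at most $n$, and (7) gives $|\mathcal E|\le(8e)^n$.

**Part (c).** Since $B\le B^-<S$, we have $2^{-b}S\le Z_k\le S+B<2S$. At most $b+3$ windows are non-empty, and $b\ge\log n\ge1$. With the cells of part (a), (8) gives $O(bn)$ crossings, and we conclude as before. ∎

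### A.3. Proof of Proposition 2

Here $B^-=n\le n^2-n=B^+$, so the model is coherent, with $B=n$ and $z=l$. All intervals contain $n^2+n$, so $|\mathcal P|=n!$.

Let $\tau\in\mathcal Q$. For $0\le p\le\log n$, let $I_p$ be the set of positions $k\le n$ with $2^p\le k<2^{p+1}$, and put $m_p=|I_p|$. Since $kn^2\le Z_k\le2kn^2$, the set $I_p$ meets at most three windows. The sequence $(\tau_k)_{k\in I_p}$ therefore has drop at most $24n$. By (7),
$$|\mathcal Q|\le\prod_p\big(100e\,n/m_p\big)^{m_p}.$$
As $\ln x\le\sqrt x$, we have $\sum_pm_p\ln(n/m_p)\le\sum_p\sqrt{n2^p}\le4n$. Hence $|\mathcal M|\le|\mathcal Q|\le C^n$. ∎

### A.4. Proof of Proposition 3

The inclusions follow from Lemma 1. For the size bound, put
$$R=512n^5,\qquad\delta=\frac B{4n},\qquad\eta=\frac{\delta}{8n^2}=\frac B{32n^3}.$$
*Band* $0$ is $[0,RB)$, and band $g\ge1$ is $[R^gB,R^{g+1}B)$. Label $i$ belongs to the band containing $z_i$. It is *wide* if $u_i-l_i>\delta$, and *narrow* otherwise. The *cost* of a set of labels at a point $y$ is the sum of $|y_i-z_i|$ over that set.

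We first give a sufficient condition for maximality.

**Lemma 4.** *Let $\pi$ sort a point $y$ of the box with $\|y-z\|_1>B$. Suppose that every band has cost at most $B/4$ at $y$, and that $|y_i-y_j|\ge\eta$ whenever $i$ is wide and $j\ne i$. Then $\pi\in\mathcal M$.*

*Proof.* Fix a competitor $\sigma$, and call a label *moved* if its positions in $\pi$ and $\sigma$ differ. The difference $\Delta_k=T_k^\sigma-T_k^\pi$ depends only on the strengths of moved labels. Since $\pi$ sorts $y$, we have $\Delta_k(y)\ge0$.

If no wide label is moved, let $F$ be the set of narrow labels. Otherwise choose a moved wide label $a$ in the lowest possible band $g$, and let $F$ consist of the narrow labels together with all labels of bands $g$ and $g+1$. In both cases $F$ has cost at most $n\delta+B/2<B$. By continuity and (3), for some $\theta\in[0,1]$ the point
$$v_i=y_i\quad(i\in F),\qquad v_i=z_i+\theta(y_i-z_i)\quad(i\notin F)$$
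lies in $\Theta$. We show that $P_v(\pi)\ge P_v(\sigma)$. If no wide label is moved, this follows from $\Delta_k(v)=\Delta_k(y)\ge0$.

Otherwise, obtain $v'$ from $v$ by resetting every coordinate in bands $g+2$ and above to its value in $y$. Then $v'$ agrees with $y$ on all moved labels, so $\Delta_k(v')=\Delta_k(y)\ge0$ for all $k$.

Let $a=\pi_p$. Take $k=p$ if $a$ comes later in $\sigma$, and $k=p-1$ if it comes earlier. The first $k$ labels of the two rankings form different sets, and $y_{\pi_{k+1}}-y_{\pi_k}\ge\eta$. Hence $\Delta_k(y)\ge\eta$. Also, by (2),
$$T_k^\pi(v')\le n(y_a+B)\le n(z_a+2B)\le2nR^{g+1}B.$$
It follows that
$$\ln\frac{P_{v'}(\pi)}{P_{v'}(\sigma)}\ge\ln\Big(1+\frac1{64n^4R^{g+1}}\Big)\ge\frac1{128n^4R^{g+1}}.$$

Where $v_i\ne v_i'$, both values are at least $R^{g+2}B/2$ and they differ by at most $B$. Passing from $v'$ to $v$ thus changes the logarithm of each coordinate, and hence of each partial sum, by at most $2R^{-g-2}$. By (1), the logarithm of the probability ratio changes by at most
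$$4nR^{-g-2}=\frac1{128n^4R^{g+1}}.$$
It remains non-negative, so $\sigma$ does not dominate $\pi$. ∎

**Choosing the cells.** Let $n_g$ be the number of labels in band $g$. If $n_g>0$, divide that band into cells of length $B/(8n_g)$. Otherwise keep it as one cell.

Let $\tau\in\mathcal Q$. Position $k$ crosses at most $1+8n_gd_k/B$ levels of band $g$. Since $d_k\le B$, it crosses levels of at most two bands. If it crosses $x$, then (4) gives $x\le Z_k\le n(x+B)$. The positions crossing levels of a given band therefore lie in $O(\log(nR))=O(\log n)$ windows. This includes band $0$, because all values below $2B$ share one window.

By (5), the number of crossings is at most $2n+O(\log n)\sum_gn_g=O(n\log n)$. Lemma 2 yields
$$|\mathcal Q|\le(C\log n)^n|\mathcal N|.\tag{9}$$

**Separating the wide labels.** Let $\tau\in\mathcal N$. By Lemma 2, it sorts a point $y^0$ of the box at which every band has cost at most $B/8$.

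Give narrow labels the colour $c_i=0$. Give a wide label the colour $c_i=1$ if $y_i^0$ is at most the midpoint of its interval, and $c_i=-1$ otherwise. For $t\in[\delta/8,\delta/4]$ and $i=\tau_k$, define
$$y_i=y_i^0\quad(i\text{ narrow}),\qquad y_i=y_i^0+c_it+k\eta\quad(i\text{ wide}).$$
As $n\eta\le\delta/8$, each wide label moves in the direction $c_i$, by less than $\delta/2$. So $y$ is in the box, and every band has cost at most $B/8+n\delta/2=B/4$.

Wide labels of equal colour keep their order and are at least $\eta$ apart. For labels of different colours, $y_i-y_j$ is affine in $t$ with slope of absolute value at least $1$. The condition $|y_i-y_j|<\eta$ thus holds on an interval of length at most $2\eta$. These intervals have total length less than $n^2\eta=\delta/8$, so we can choose $t$ outside all of them.

Let $\pi$ sort $y$, breaking ties as in $\tau$. If $\|y-z\|_1>B$, then $\pi$ is maximal by Lemma 4. Otherwise $\pi$ is among the rankings counted in Lemma 3. By the recovery principle with three colours, each $\pi$ arises from at most $9^n$ rankings $\tau$. Hence
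$$|\mathcal N|\le9^n\big(|\mathcal M|+C^n|\mathcal E|\big).$$
Together with (9) and $\mathcal E\subseteq\mathcal M$, this proves the proposition. ∎

### A.5. Proof of Proposition 4

Subset Sum asks, for positive integers $w_1,\dots,w_m,t$, whether some $J\subseteq\{1,\dots,m\}$ has $w(J):=\sum_{j\in J}w_j=t$. It is NP-complete [6]. We may assume $m\ge20$ and $t\le\Omega:=\sum_jw_j$.

**The model.** Define
$$\Gamma=\frac{491}{49},\qquad\gamma_j=\frac{\Gamma j}{m(m+1)},\qquad H_j=2\sum_{i<j}\gamma_i+\gamma_j,\qquad p_j=\frac{w_jH_j}{12},\qquad q_j=w_j-p_j.$$
Then $2\sum_j\gamma_j=\Gamma$, $\gamma_m<1/2$ and $m^{-2}\le H_j<11$. In particular $p_j,q_j>0$. Put $q=\sum_jq_j$, $\varepsilon=10^{-7}m^{-5}\Omega^{-2}$, and
$$\kappa_1=\tfrac1{270},\qquad\kappa_2=-\tfrac1{319},\qquad t_1=t+\tfrac12,\qquad t_2=t-\tfrac12,$$
$$\lambda_i=\tfrac1{12}-\kappa_i,\qquad\alpha_i=t_i+\frac{\lambda_iq}{\kappa_i},\qquad\xi_1=1+\varepsilon\alpha_1,\qquad\xi_2=3+\varepsilon\alpha_2.$$
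Note that $0<\lambda_i<1/11$ and $|\alpha_i|\le31\Omega$.

Let $x_j\in[-\varepsilon p_j,\varepsilon q_j]$ and $\xi\in[\xi_1,\xi_2]$ vary independently. Write $X_j=x_1+\dots+x_j$, with $X_0=0$ and $X=X_m$. There are $2m+5$ labels, arranged in $m+1$ pairs and one triple, with strengths
$$(\gamma_1+x_1,\ \gamma_1),\ \dots,\ (\gamma_m+x_m,\ \gamma_m),\qquad\big(\xi,\ \tfrac{97}{49}\big),\qquad(9-\xi-X,\ 7,\ 7).\tag{10}$$
Give each label the exact range of its strength as its interval, and let $S=35$. Then $\Theta$ consists precisely of the vectors (10). Every bound is attained, so the model is coherent, and it is computable in polynomial time.

Intervals from different groups are disjoint, and those within a group share a point. Thus $\mathcal P$ consists of the permutations within groups.

Let $\tau$ list the labels as in (10). A ranking $\sigma\in\mathcal P$ has *type* $(J,\mu,\nu)$ if it reverses exactly those of the first $m$ pairs indexed by $J$, moves the label of strength $\xi$ up by $\mu\in\{0,1\}$ places, and moves the first label of the triple up by $\nu\in\{0,1,2\}$ places. By (1), the ratio $P_v(\sigma)/P_v(\tau)$ equals
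$$\Phi_{J,\mu,\nu}=\prod_{j\in J}\frac{H_j+X_j}{H_j+X_{j-1}}\cdot\Big(\frac{\Gamma+X+\xi}{12+X}\Big)^{\mu}\cdot\prod_{k=1}^{\nu}\frac{14+7k}{12+7k+X+\xi}.\tag{11}$$

**Claim.** *If $w(J)=t$, then $\Phi_{J,1,2}>1$ throughout $\Theta$. Otherwise $\Phi_{J,1,2}<1$ at some point with $x_j>0$ for all $j\notin J$.*

For fixed $x$, clearing denominators turns $\Phi_{J,1,2}>1$ into the positivity of a concave quadratic in $\xi$. It is therefore enough to examine $\xi_1$ and $\xi_2$. At $x=0$, formula (11) reads
$$\Phi_{J,1,2}=\frac{491+49\xi}{(19+\xi)(26+\xi)}.$$
This equals $1$ at $\xi=1$ and at $\xi=3$, with logarithmic derivatives $\kappa_1$ and $\kappa_2$. Expanding around these two points gives
$$\ln\Phi_{J,1,2}(x,\xi_i)=\sum_{j\in J}\frac{x_j}{H_j}-\lambda_iX+\varepsilon\kappa_i\alpha_i+\mathrm{err}.$$

The expansion involves at most $2m+4$ terms $\pm\ln(A+h)$, each with $A\ge m^{-2}$ and $|h|\le32\varepsilon\Omega$. Since $|\ln(1+y)-y|\le y^2$ for $|y|\le1/2$,
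$$|\mathrm{err}|\le3m\,(32\varepsilon\Omega m^2)^2<\varepsilon/638.$$

As $0<\lambda_i<1/H_j$, the linear part is minimised by taking $x_j=-\varepsilon p_j$ for $j\in J$ and $x_j=\varepsilon q_j$ for $j\notin J$. Its minimum is
$$\varepsilon\Big(-\frac{w(J)}{12}+\lambda_iw(J)-\lambda_iq+\kappa_i\alpha_i\Big)=\varepsilon\kappa_i\big(t_i-w(J)\big).$$
This has absolute value at least $\varepsilon/638$, so the error cannot change its sign. It is positive for both values of $i$ exactly when $t-\frac12<w(J)<t+\frac12$. The claim follows.

**Solvable instances.** By the claim, $\tau$ is dominated, so $\mathcal M\ne\mathcal P$.

**Unsolvable instances.** Suppose that a ranking of type $(J,\mu,\nu)$ dominates one of type $(J',\mu',\nu')$.

At $x=0$ and $\xi=2$, their probability ratio is $(589/588)^{\mu-\mu'}$. This forces $\mu=1$ and $\mu'=0$.

At $x=0$ and $\xi=\xi_1$, the three factors of (11) involving $\xi$ are within $10^{-3}$ of $45/49$, $21/20$ and $28/27$. The ratio is then below $1$ unless it contains all three factors. This forces $\nu=2$ and $\nu'=0$.

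The ratio is now
$$\Phi_{J\setminus J',1,2}\cdot\prod_{j\in J'\setminus J}\frac{H_j+X_{j-1}}{H_j+X_j}.$$
Evaluate it at the point that the claim provides for $J\setminus J'$. The first factor is below $1$, and so is every other factor, because $x_j>0$ for $j\in J'\setminus J$. This contradicts dominance. Hence $\mathcal M=\mathcal P$, and in particular $\tau$ is maximal.

Both $\tau\in\mathcal M$ and $\mathcal M=\mathcal P$ are thus equivalent to the Subset Sum instance having no solution. ∎
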